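\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vg}{\bm{g}}
\newcommand{\one}{\bm{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Generalization Error Bounds for Attack-Free and Byzantine-Resilient Decentralized Learning with Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized learning trains one model from data held by many agents, some of which may be malicious. For smooth and strongly convex losses, Ye, Sun and Ling bounded the generalization errors of attack-free and Byzantine-resilient decentralized stochastic gradient descent, allowing heterogeneous data and unbounded stochastic gradients. Their proof combines separate analyses of stability, optimization and consensus. In this paper, we obtain both bounds from one short argument that uses no stability analysis. An elementary inequality reduces the generalization error to the distance between the output and the empirical minimizer. This distance and the consensus error are then controlled by comparing each iteration with a single virtual step taken from the average model. Apart from elementary inequalities, the only outside fact used is that a gradient step is a contraction. The resulting bounds have explicit constants and no logarithmic factor, and they do not require the optimal population loss to vanish.
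\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Byzantine attacks, generalization error, data heterogeneity, contraction
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ecentralized} learning allows a network of agents to fit a common model without a server and without pooling their data. Its standard algorithm is decentralized stochastic gradient descent (DSGD), which alternates local gradient steps with averaging among neighbors \cite{nedic,lian,koloskova}. Averaging offers no protection against Byzantine agents, whose messages are arbitrary. Byzantine-resilient DSGD therefore uses robust aggregation rules. Wu, Chen and Ling \cite{wu} describe a broad class of such rules by a virtual mixing matrix and a contraction constant, and we work in their framework.

\noindent\textbf{Generalization Error.}
The gap between the losses on fresh samples and on training samples is usually bounded through algorithmic stability \cite{bousquet,hardt,lei2020}. One replaces a training sample, runs the algorithm again, and tracks the distance between the two runs. This method was applied to attack-free DSGD in \cite{sun,bars} and to Byzantine-resilient DSGD in \cite{yeling}, with bounded stochastic gradients. Ye, Sun and Ling \cite{ysl} removed that restriction and allowed heterogeneous data. For $N$ non-Byzantine agents holding $Z$ samples each, their main result \cite[Theorem 6]{ysl} is a bound of order $1/(NZ)$, up to a logarithm, plus a term caused by robust aggregation. Its attack-free version is \cite[Theorem 3]{ysl}. Other recent studies treat non-Lipschitz and nonsmooth losses \cite{zeng}, multiple gossip steps \cite{li}, directed graphs \cite{liang}, high-probability bounds \cite{wang} and Byzantine failures in distributed learning \cite{boudou}. They also rely on stability.

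The proof in \cite{ysl}, which is the only one we know for its main result, occupies seven appendices and imports several lemmas. This leads us to ask:

\begin{center}
\textbf{\textit{Can these bounds be proved by following a single run of the algorithm?}}
\end{center}

We show that they can. The underlying principle is known from single-agent learning: under suitable curvature, any algorithm that optimizes well also generalizes. The closest results of this kind are \cite{meng,charles,lei2021}, themselves proved through stability. A different route that avoids stability, for convex losses on compact sets, is given in \cite{hendrickx}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Reduction without Stability:} We bound the generalization error of an arbitrary output by its mean squared distance to the empirical minimizer plus $O(1/(NZ))$. The proof is a three-term identity and a variance computation.
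\item \textbf{One Short Analysis for Both Algorithms:} We bound that distance from first principles. One virtual step gives both the consensus recursion and the optimization recursion. Attack-free, doubly stochastic and row stochastic aggregation are handled together.
\item \textbf{Recovery of the Full Bounds:} We obtain \cite[Theorems 3 and 6]{ysl} for the same algorithms and step sizes, without the logarithm and without the hypothesis of zero optimal loss.
\end{itemize}

\subsection{Paper Organization}
Sections \ref{sec-problem} and \ref{sec-al} describe the problem and the algorithms. Section \ref{sec-pre} lists the assumptions and states the reduction. Section \ref{sec-ge} states the error bounds and compares the proof with earlier ones, and Section \ref{sec-con} concludes. Complete proofs are in the appendices.

\section{Problem Statement}
\label{sec-problem}

\subsection{Problem Setups}
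We adopt the setting of \cite{ysl}. Let $\N=\{1,\ldots,N\}$ index the non-Byzantine agents, which in the attack-free setup are all the agents. Agent $n$ holds a dataset $\cS_n=\{\xi_{n,1},\ldots,\xi_{n,Z}\}$ drawn from its own distribution $\cD_n$. All $NZ$ samples are independent, and together they form $\cS$. For $\vx\in\R^d$, the population and empirical losses are
\[
F(\vx):=\frac1N\sum_{n\in\N}\E_{\xi\sim\cD_n}f(\vx;\xi),\qquad
F_{\cS}(\vx):=\frac1N\sum_{n\in\N}F_{\cS_n}(\vx),\qquad
F_{\cS_n}(\vx):=\frac1Z\sum_{z=1}^Z f(\vx;\xi_{n,z}),
\]
where the expectations are finite. We write $\vx^*$ for the minimizer of $F$ and $\vx_{\cS}^*$ for that of $F_{\cS}$.

\subsection{Goal of Analysis}
The output at time $k$ is the average $\bar\vx^k:=\frac1N\sum_{n\in\N}\vx_n^k$ of the non-Byzantine local models. We wish to bound its generalization error $\E[F(\bar\vx^k)-F_{\cS}(\bar\vx^k)]$, where $\E$ covers the data, the algorithm and the attacks. For a random scalar or vector $U$, put $\rms{U}:=(\E\|U\|^2)^{1/2}$; this norm obeys the triangle inequality. With $\vx^0$ the fixed initial model, let
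\[
R:=\rms{\vx^0-\vx_{\cS}^*},\qquad \Delta:=\rms{\vx^*-\vx_{\cS}^*}.
\]
Thus $R^2$ is the initialization term $\|\bar\vx^0-\vx_{\cS}^*\|^2$ of \cite{ysl}, with its expectation made explicit.

\section{Attack-free and Byzantine-resilient Decentralized Learning Algorithms}
\label{sec-al}

\subsection{Attack-free DSGD}
Every agent starts from $\vx_n^0=\vx^0$. At time $k$, agent $n$ picks $\xi_n^k$ uniformly from $\cS_n$, with an index independent of the data, the past and the other agents' indices. It computes
\begin{equation}\label{local}
\vy_n^k=\vx_n^k-\alpha^k\nabla f(\vx_n^k;\xi_n^k)
\end{equation}
and sends the result to its neighbors. The new model is $\vx_n^{k+1}=\sum_{m\in\N}w_{nm}\vy_m^k$, where $W=[w_{nm}]$ is a doubly stochastic matrix adapted to the network.

\subsection{Byzantine-resilient DSGD}
The non-Byzantine agents still perform \eqref{local}. Agent $n$ then obtains $\vx_n^{k+1}$ by applying a robust rule $\mathcal A_n$ to $\vy_n^k$ and all received messages. Byzantine messages may depend on $\cS$ and on everything that has happened so far.

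\begin{Definition}[Virtual Mixing Matrix and Contraction Constant \cite{wu}]\label{def}
The rules $\{\mathcal A_n\}_{n\in\N}$ have virtual mixing matrix $W\in[0,1]^{N\times N}$ and contraction constant $\rho\ge0$ if $W\one=\one$ and, whatever the Byzantine messages,
\begin{equation}\label{agg}
\|\vx_n^{k+1}-\hat\vy_n^k\|\le\rho\max_{m\in\N}\|\vy_m^k-\hat\vy_n^k\|,
\qquad \hat\vy_n^k:=\sum_{m\in\N}w_{nm}\vy_m^k .
\end{equation}
\end{Definition}

In \cite{wu,ysl} the maximum runs only over $n$ and its non-Byzantine neighbors, which implies \eqref{agg}. Let $J:=\frac1N\one\one^\top$. As in those works, set $\lambda:=1-\|(I-J)W\|^2\in(0,1]$, using the spectral norm, and $\chi:=\|W^\top\one-\one\|/\sqrt N$. Attack-free DSGD is the case $\rho=\chi=0$. The aggregation enters our analysis through two numbers,
\[
\omega:=1-\sqrt{1-\lambda}-2\rho\sqrt N,\qquad \theta:=\chi+2\rho\sqrt N .
\]
The first measures how much it reduces disagreement, and the second how far it can move the average.

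\section{Preliminaries}
\label{sec-pre}

\subsection{Assumptions}
The four assumptions are those of \cite{ysl}. The last two concern the training set and are required for almost every $\cS$.

\begin{assumption}[Strong Convexity]\label{a1}
Each $f(\cdot;\xi)$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Stochastic Gradient Noise]\label{a3}
For all $\vx$ and $n\in\N$, $\frac1Z\sum_{z}\|\nabla f(\vx;\xi_{n,z})-\nabla F_{\cS_n}(\vx)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{a4}
For all $\vx$, $\frac1N\sum_{n}\|\nabla F_{\cS_n}(\vx)-\nabla F_{\cS}(\vx)\|^2\le\delta^2$.
\end{assumption}

Convexity permits differentiation under the expectation, so $\nabla F(\vx)=\E\nabla F_{\cS}(\vx)$. Both $F$ and $F_{\cS}$ are $\mu$-strongly convex and $L$-smooth. Adding the variances within and between agents gives, for all $\vx$,
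\begin{equation}\label{pool}
\frac1{NZ}\sum_{n,z}\|\nabla f(\vx;\xi_{n,z})-\nabla F_{\cS}(\vx)\|^2\le\tau^2,\qquad \tau:=\sqrt{\sigma^2+\delta^2}.
\end{equation}
We also use a textbook fact. If $g$ is $\mu$-strongly convex and $L$-smooth and $0<\alpha\le1/L$, then\footnote{By \cite[Theorem 2.1.5]{nesterov}, $\nabla\varphi$ is $K$-Lipschitz if $0\le\varphi(\vy)-\varphi(\vx)-\langle\nabla\varphi(\vx),\vy-\vx\rangle\le\frac K2\|\vy-\vx\|^2$ for all $\vx,\vy$. Take $\varphi=\frac12\|\cdot\|^2-\alpha g$ and $K=1-\alpha\mu$.}
\begin{equation}\label{contract}
\|(\vx-\alpha\nabla g(\vx))-(\vy-\alpha\nabla g(\vy))\|\le(1-\alpha\mu)\|\vx-\vy\|\qquad\text{for all }\vx,\vy.
\end{equation}

\subsection{Optimization Error and Generalization Error}
The next lemma takes the place of the whole stability analysis. It involves neither the algorithm nor the attacks.

\begin{lemma}[Generalization Error through Optimization Error]\label{lem}
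Under Assumptions \ref{a1}--\ref{a4}, every square-integrable random model $\vx$, however it depends on $\cS$, satisfies
\begin{equation}\label{reduce}
\big|\E[F(\vx)-F_{\cS}(\vx)]\big|\le L\,\E\|\vx-\vx_{\cS}^*\|^2+\frac{3L}{2}\Delta^2 .
\end{equation}
Moreover, $\Delta^2\le\frac{2\tau^2}{\mu^2NZ}$ if $NZ\ge2$, and $\Delta^2\le\frac{L}{\mu}R^2$ in the degenerate case $NZ=1$.
\end{lemma}

\begin{remark}\label{rem-int}
The analysis in \cite{ysl} assumes $F(\vx^*)=0$ and invokes a lemma of \cite{lei2020} for nonnegative losses. These two conditions force $F_{\cS}(\vx^*)=0$ almost surely, so that $\vx_{\cS}^*=\vx^*$ and $\Delta=0$. The bounds on $\Delta$ are needed only because we assume neither condition.
\end{remark}

\section{Generalization Error Analysis for Attack-free and Byzantine-resilient DSGD}
\label{sec-ge}

We consider the step sizes
\begin{equation}\label{step}
\alpha^k=\frac{a}{\mu(k+k_0)},\qquad a\ge1,\qquad k_0\ge\max\Big\{\frac{aL}{\mu},\frac2\omega\Big\},
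\end{equation}
and write $\bar\alpha^k:=\frac1k\sum_{j=0}^{k-1}\alpha^j$ for their average. The choices in \cite{ysl} are $a=1$ without attacks and $a=2$ with attacks, each with a sufficiently large offset.

\subsection{Optimization Error}

\begin{theorem}[Optimization Error of DSGD with Heterogeneous Data]\label{thm-opt}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, the aggregation satisfies Definition \ref{def} with $\omega>0$, and the step sizes satisfy \eqref{step}. Then for every $k\ge1$,
\begin{equation}\label{opt}
\rms{\bar\vx^k-\vx_{\cS}^*}\le\frac{k_0R}{k+k_0}+\frac{a\sigma}{\mu\sqrt{Nk}}+\frac{2a\tau}{\mu\omega}\big(L\bar\alpha^k+\theta\big).
\end{equation}
\end{theorem}

The first two terms are those of mini-batch SGD with batch size $N$. The term with $\bar\alpha^k$ is the cost of evaluating gradients at models that disagree. The term with $\theta$ is the drift caused by robust aggregation, and it alone persists as $k\to\infty$.

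\subsection{Generalization Error}
Inserting Theorem \ref{thm-opt} into Lemma \ref{lem} gives the main result.

\begin{theorem}[Generalization Error of DSGD with Heterogeneous Data]\label{thm-gen}
Under the hypotheses of Theorem \ref{thm-opt}, for every $k\ge1$,
\begin{equation}\label{explicit}
\big|\E[F(\bar\vx^k)-F_{\cS}(\bar\vx^k)]\big|
\le\frac{3L\Delta^2}{2}+\frac{4Lk_0^2R^2}{(k+k_0)^2}+\frac{4a^2L\sigma^2}{\mu^2Nk}
+\frac{16a^2L\tau^2}{\mu^2\omega^2}\big((L\bar\alpha^k)^2+\theta^2\big).
\end{equation}
The hypothesis $\omega>0$ holds whenever $\rho<\frac{\lambda}{8\sqrt N}$. In that case, for any constant $c>0$ and all $k\ge c\mu NZ$,
\begin{equation}\label{main}
\big|\E[F(\bar\vx^k)-F_{\cS}(\bar\vx^k)]\big|
\le O\Big(\frac{R^2}{\mu NZ}\Big)+O\Big(\frac{\sigma^2}{\mu NZ}\Big)+O\Big(\frac{\delta^2}{\mu NZ}\Big)
+O\big((4\rho^2N+\chi^2)(\sigma^2+\delta^2)\big),
\end{equation}
where the hidden constants depend only on $L,\mu,\lambda,k_0,a$ and $c$. For attack-free DSGD, the last term is zero.
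\end{theorem}

With $k\asymp\mu NZ$, the case $a=2$ of \eqref{main} gives \cite[Theorem 6]{ysl}, and the case $a=1$, $\rho=\chi=0$ gives \cite[Theorem 3]{ysl}. The hidden constants in \cite{ysl} also depend on $L,\mu,\lambda$ and the offset, since they are inherited from its Theorems 2 and 5. The explicit bound \eqref{final} below has the same powers of $L$ and $\mu$ as the corresponding terms there. Its one further term, $3L\Delta^2/2$, vanishes under the conditions of Remark \ref{rem-int}.

\subsection{Comparisons with Existing Generalization Analysis}
Table \ref{tab} lists what each proof needs in order to cover both algorithms. The first saving comes from Lemma \ref{lem}. The stability inequality in \cite{ysl} already contains the training loss, so that proof must bound the optimization error anyway. Lemma \ref{lem} shows that this bound is enough.

The second saving lies in the optimization analysis. Adapting a reduction such as \cite{lei2021} to heterogeneous data would still leave the convergence proofs of \cite{ysl} and the consensus theorem of \cite{wu} behind them. Those proofs expand squared distances and tune the weights in several applications of Young's inequality. We apply the triangle inequality around one virtual step, with no weights to tune. This also removes the logarithm.

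\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}
\label{tab}
\begin{tabular}{lcc}
\hline
 & \cite{ysl} & This paper\\
\hline
Stability recursions for coupled runs & 3 & 0\\
Optimization recursions & 2 & 1\\
Consensus recursions & 2 & 1\\
Stability-to-generalization lemma of \cite{lei2020} & cited & not used\\
Lemma 2 and Theorem 2 of \cite{wu} & cited & not used\\
Contraction of a gradient step & cited & cited\\
Hypothesis $F(\vx^*)=0$ & used & not used\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The individual tools have precedents. Bounding $\|\vx_{\cS}^*-\vx^*\|$ by the empirical gradient at $\vx^*$ is classical; see, e.g., \cite{zhang}. The treatment of robust aggregation as mixing plus a perturbation comes from \cite{wu} and is also used in \cite{ysl}. A contraction-based analysis of attack-free decentralized gradient methods is developed in \cite{larsson}. Recursions that add noise in squares and bias linearly, as \eqref{rec} does, appear in the study of Langevin algorithms \cite{dalalyan}. Our contribution is to combine these tools into a short and complete proof.
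\end{remark}

\section{Conclusions}
\label{sec-con}
We have derived the generalization error bounds of \cite{ysl} for attack-free and Byzantine-resilient DSGD from one algorithm-independent lemma and two scalar recursions. The proof gives explicit constants, removes a logarithm and allows a nonzero optimal loss. It relies on strong convexity, and it bypasses the on-average stability estimates of \cite{ysl} without reproving them.

\appendices

\section{Proof of Lemma \ref{lem}}
\begin{proof}
Since $\E F_{\cS}(\vx^*)=F(\vx^*)$, we have
\[
\E[F(\vx)-F_{\cS}(\vx)]
=\E[F(\vx)-F(\vx^*)]+\E[F_{\cS}(\vx^*)-F_{\cS}(\vx_{\cS}^*)]-\E[F_{\cS}(\vx)-F_{\cS}(\vx_{\cS}^*)].
\]
Each bracket on the right is the excess of an $L$-smooth function over its minimum. It therefore lies between $0$ and $L/2$ times the squared distance between its two arguments. With $r:=\rms{\vx-\vx_{\cS}^*}$, the left side thus lies between $-\frac L2r^2$ and $\frac L2\big((r+\Delta)^2+\Delta^2\big)\le Lr^2+\frac{3L}2\Delta^2$. This proves \eqref{reduce}.

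Let $\vg_1,\ldots,\vg_M$ be the $M=NZ$ independent vectors $\nabla f(\vx^*;\xi_{n,z})$. Their average $\bar\vg=\nabla F_{\cS}(\vx^*)$ has mean $\nabla F(\vx^*)=0$, and strong convexity gives $\mu\|\vx^*-\vx_{\cS}^*\|\le\|\bar\vg\|$. Write $\Var\vg:=\E\|\vg-\E\vg\|^2$. Independence gives $\E\|\vg_i-\vg_j\|^2\ge\Var\vg_i+\Var\vg_j$ for $i\ne j$, so by \eqref{pool},
\[
\tau^2\ge\frac1M\sum_i\E\|\vg_i-\bar\vg\|^2
=\frac1{M^2}\sum_{i<j}\E\|\vg_i-\vg_j\|^2
\ge\frac{M-1}{M^2}\sum_i\Var\vg_i
=(M-1)\E\|\bar\vg\|^2\ge(M-1)\mu^2\Delta^2 .
\]
For $M\ge2$, the claim follows from $M-1\ge M/2$. For $M=1$, we use $F(\vx^*)\le F(\vx^0)$ instead:
\[
\tfrac\mu2\Delta^2\le\E[F_{\cS}(\vx^*)-F_{\cS}(\vx_{\cS}^*)]\le\E[F_{\cS}(\vx^0)-F_{\cS}(\vx_{\cS}^*)]\le\tfrac L2R^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm-opt}}
\begin{proof}
For $N$ vectors $\vy_n$, let $Y$ be the matrix having them as rows, $\bar\vy$ their average, and
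\[
\dev(Y):=\frac{\|(I-J)Y\|_F}{\sqrt N}=\min_{\bm c\in\R^d}\Big(\frac1N\sum_{n}\|\vy_n-\bm c\|^2\Big)^{1/2}
\]
their disagreement, which is a seminorm in $Y$. We use the same notation for other families of vectors. Note that \eqref{step} gives $\alpha^k\le1/L$, so \eqref{contract} applies at every step.

\emph{Step 1: Aggregation.}
Every $\vy_m^k$ is within $\sqrt N\dev(Y^k)$ of $\bar\vy^k$, and hence so is every convex combination $\hat\vy_n^k$. By \eqref{agg}, each row of $X^{k+1}-WY^k$ therefore has norm at most $2\rho\sqrt N\dev(Y^k)$. Since $W\one=\one$,
\[
(I-J)WY^k=(I-J)W(I-J)Y^k,\qquad
\one^\top(WY^k-Y^k)=(W^\top\one-\one)^\top(I-J)Y^k .
\]
So $\dev(WY^k)\le\sqrt{1-\lambda}\,\dev(Y^k)$, and the average of the rows of $WY^k$ is within $\chi\dev(Y^k)$ of $\bar\vy^k$. Adding the contribution of $X^{k+1}-WY^k$ gives
\begin{equation}\label{s1}
\dev(X^{k+1})\le(1-\omega)\dev(Y^k),\qquad
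\|\bar\vx^{k+1}-\bar\vy^k\|\le\theta\dev(Y^k).
\end{equation}

\emph{Step 2: The virtual step.}
Let $\vv_n^k:=\bar\vx^k-\alpha^k\nabla f(\bar\vx^k;\xi_n^k)$ be the point that agent $n$ would reach from the average model. By \eqref{contract}, $\|\vy_n^k-\vv_n^k\|\le\|\vx_n^k-\bar\vx^k\|$. Also, $\bar\vy^k-\bar\vv^k=\frac{\alpha^k}{N}\sum_n\big(\nabla f(\bar\vx^k;\xi_n^k)-\nabla f(\vx_n^k;\xi_n^k)\big)$. These two facts and Assumption \ref{a2} give
\begin{equation}\label{s2}
\dev(Y^k)\le\dev(X^k)+\dev(V^k),\qquad
\|\bar\vy^k-\bar\vv^k\|\le\alpha^kL\dev(X^k).
\end{equation}
Condition on $\cS$ and on everything before the draws at time $k$, and put $\bm c:=\bar\vx^k-\alpha^k\nabla F_{\cS}(\bar\vx^k)$. By \eqref{pool}, the conditional mean of $\frac1N\sum_n\|\vv_n^k-\bm c\|^2$ is at most $(\alpha^k\tau)^2$. By Assumption \ref{a3} and the independence of the draws, $\bar\vv^k$ has conditional mean $\bm c$ and conditional variance at most $(\alpha^k\sigma)^2/N$. By \eqref{contract} for $F_{\cS}$, $\|\bm c-\vx_{\cS}^*\|\le(1-\alpha^k\mu)\|\bar\vx^k-\vx_{\cS}^*\|$. Writing $r_k:=\rms{\bar\vx^k-\vx_{\cS}^*}$, we obtain
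\begin{equation}\label{s3}
\rms{\dev(V^k)}\le\alpha^k\tau,\qquad
\rms{\bar\vv^k-\vx_{\cS}^*}^2\le(1-\alpha^k\mu)^2r_k^2+\frac{(\alpha^k\sigma)^2}{N}.
\end{equation}

\emph{Step 3: Consensus.}
Put $s_k:=\rms{\dev(X^k)}+\alpha^k\tau$, so that $s_0=\alpha^0\tau$. By \eqref{s2} and \eqref{s3}, $\rms{\dev(Y^k)}\le s_k$. Then \eqref{s1} gives
\[
s_{k+1}\le(1-\omega)s_k+\alpha^{k+1}\tau .
\]
Since $k_0\ge2/\omega$, we have $\alpha^k\le(1+\frac\omega2)\alpha^{k+1}$, and so $(1-\omega)\alpha^k\le(1-\frac\omega2)\alpha^{k+1}$. Induction yields $s_k\le2\alpha^k\tau/\omega$. The second inequalities in \eqref{s1} and \eqref{s2} now show that
\begin{equation}\label{s4}
\rms{\bar\vx^{k+1}-\bar\vv^k}\le(\alpha^kL+\theta)s_k\le\frac{2\alpha^k\tau}{\omega}(\alpha^kL+\theta).
\end{equation}

\emph{Step 4: Distance to the minimizer.}
We have $r_{k+1}\le\rms{\bar\vv^k-\vx_{\cS}^*}+\rms{\bar\vx^{k+1}-\bar\vv^k}$. Insert \eqref{s3} and \eqref{s4}, multiply by $k+k_0$, and use $0\le(k+k_0)(1-\alpha^k\mu)\le k+k_0-1$. For $u_k:=(k+k_0-1)r_k$, this gives
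\begin{equation}\label{rec}
u_{k+1}\le\sqrt{u_k^2+\nu^2}+b_k,\qquad
\nu:=\frac{a\sigma}{\mu\sqrt N},\qquad b_k:=\frac{2a\tau}{\mu\omega}(\alpha^kL+\theta).
\end{equation}
For $A\ge0$, the triangle inequality in the plane gives $\sqrt{(A+\nu\sqrt k)^2+\nu^2}\le A+\nu\sqrt{k+1}$. Hence, by induction,
\[
u_k\le(k_0-1)R+\nu\sqrt k+\sum_{j=0}^{k-1}b_j .
\]
Divide by $k+k_0-1\ge k$ and use $\frac{k_0-1}{k+k_0-1}\le\frac{k_0}{k+k_0}$ to obtain \eqref{opt}.
\end{proof}

\section{Proof of Theorem \ref{thm-gen}}
\begin{proof}
The right side of \eqref{opt} is a sum of four terms, so its square is at most four times the sum of their squares. Substitution into \eqref{reduce} gives \eqref{explicit}.

If $\rho<\frac{\lambda}{8\sqrt N}$, then $\sqrt{1-\lambda}\le1-\frac\lambda2$ gives $\omega>\frac\lambda4$. Also, $\theta^2\le2(4\rho^2N+\chi^2)$ and $(k+k_0)^2\ge4kk_0$. Since $k_0\ge2/\omega\ge2$, we have $k_0-1\ge\frac{k_0}2\ge\frac{aL}{2\mu}$, and therefore
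\[
(\bar\alpha^k)^2\le\frac1k\sum_{j\ge0}(\alpha^j)^2\le\frac{a^2}{\mu^2(k_0-1)k}\le\frac{2a}{\mu Lk}.
\]
The right side of \eqref{explicit} is consequently at most
\begin{equation}\label{final}
\frac{3L\Delta^2}{2}+\frac{Lk_0R^2}{k}+\frac{4a^2L\sigma^2}{\mu^2Nk}
+\frac{32a^3L^2\tau^2}{\mu^3\omega^2k}
+\frac{32a^2L}{\mu^2\omega^2}(4\rho^2N+\chi^2)\tau^2 .
\end{equation}
Now \eqref{main} follows from $k\ge c\mu NZ$, $\omega>\lambda/4$, $\tau^2=\sigma^2+\delta^2$ and the bounds on $\Delta^2$ in Lemma \ref{lem}. For attack-free DSGD, $\rho=\chi=0$ and the last term vanishes.
\end{proof}

\end{document}
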